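\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\renewcommand{\thecorollary}{\Alph{corollary}}
\numberwithin{equation}{section}

\def\bC{{\mathbb C}}
\def\bE{{\mathbb E}}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\vep{\varepsilon}

\begin{document}

\title{On high moments of compound Poisson distribution at complex intensity:
sharp domains for bounded positive weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-th moment of a compound Poisson variable is a polynomial $M_k(x)$ in the
intensity $x$. Khorunzhiy found the asymptotics of $M_k(k\chi)$ for $\chi>0$.
For constant weights, this formula is known to hold in the plane cut along the
negative half-axis. We determine how far it extends for random weights bounded away
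from zero and infinity. The largest sector in which it holds for all laws on a set
$S$ is $|\arg\chi|<\pi/D(S)$, where $D(S)$ is the supremum of $p-q$ over the ratios
$p/q>1$ of elements of $S$ written in lowest terms. If some ratio is irrational,
there is no such sector. Every wider sector contains a positive proportion of the
zeros for a suitable two-point law. For the class of all laws on an interval $[a,b]$,
the sector is replaced near the origin by the region
$|\arg\chi|<B(\ln(1/|\chi|))^{-1/2}$, and we find the critical value of $B$.
Finally, every such interval, however short, carries a $C^\infty$ density for which
the formula fails in every sector around the positive half-axis.
\end{abstract}

\section{Introduction, main results and discussion}

Let $X,X_1,X_2,\dots$ be i.i.d. random weights with law $\nu$, and let $N_x$ be an
independent Poisson variable with mean $x$. Throughout the paper $\nu$ has compact
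support in $(0,\infty)$. The moments $M_k(x)=\bE(X_1+\dots+X_{N_x})^k$ are
determined by
\begin{equation}\label{gf}
\sum_{k\ge0}M_k(x)\frac{z^k}{k!}=\exp\{x(H(z)-1)\},\qquad H(z)=\bE e^{zX}.
\end{equation}
Thus $M_k$ is a polynomial of degree $k$, called the weighted Bell polynomial. It
enumerates the partitions of a set of $k$ elements, a block of size $j$ having weight
$x\bE X^j$. The classical Bell polynomials correspond to $X=1$. We write
\[
F(z)=zH'(z),\qquad \sigma(z)=\frac{zF'(z)}{F(z)}=1+\frac{zH''(z)}{H'(z)}.
\]
According to Khorunzhiy \cite[Theorem 1.1]{K}, if $\chi>0$ and $u=u(\chi)>0$ solves
the Lambert-type equation $F(u)=1/\chi$, then
\begin{equation}\label{main}
M_k(k\chi)=\left(\frac ku\exp\{\chi(H(u)-1)-1\}\right)^k
\frac{1+o(1)}{\sqrt{\sigma(u)}},\qquad k\to\infty .
\end{equation}

Much more is known when $X=1$. The zeros of the Bell polynomials are real
\cite{Har}. Elbert \cite{E} obtained \eqref{main} for all
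$\chi\in\bC\setminus[-e,0]$ and found the limiting distribution of the zeros; see
also \cite{Do,Zhao}. Jalowy, Kabluchko and Marynych \cite{JKM} determine the limiting
zero distribution of general sequences of polynomials from their coefficients,
provided that the zeros are known to be real and non-positive. The zeros of some
particular Sheffer sequences are located by the saddle point method in \cite{CFMT}.
Zero-free sectors are also of interest because they yield central limit theorems
\cite{HST,MS}; in the present setting, $M_k(xs)/M_k(x)$ is the generating function of
the number of blocks of a random weighted partition.

Relation \eqref{main} generalizes the classical formula to random weights, but on the
positive half-axis only. We ask how much of the complex domain survives the passage
to random weights. We know of no earlier answer to this question. It turns out to
depend on the arithmetic of the values of $X$.

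Let $\Omega\subset\bC\setminus\{0\}$ be a domain that meets the positive half-axis.
We say that \eqref{main} {\it holds in} $\Omega$ if $u$ and $\sqrt{\sigma(u)}$
continue analytically from this half-axis to $\Omega$, and \eqref{main} is true
uniformly on compact subsets. Let $n_k(K)$ be the number of zeros of
$\chi\mapsto M_k(k\chi)$ in $K$, counted with multiplicity. We say that {\it the zeros
condense in} $\Omega$ if
\[
\liminf_{k\to\infty}n_k(K)/k>0\quad\text{for some compact }K\subset\Omega .
\]
Condensation rules out \eqref{main} in $\Omega$, as well as any other locally uniform
asymptotic formula with a non-vanishing main term. Put
$\Sigma(\gamma)=\{\chi\ne0:|\arg\chi|<\gamma\}$ for $0<\gamma\le\pi$.

For a set $S\subset(0,\infty)$ with at least two elements and rational ratios, define
\[
D(S)=\sup\{p-q:\ p/q=d/c,\ \ c,d\in S,\ \ c<d,\ \ \gcd(p,q)=1\},
\]
where $p,q$ are positive integers. We set $D(S)=\infty$ if some ratio is irrational,
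and $D(S)=1$ if $S$ is a single point.

\begin{theorem}\label{T1}
Let $S\subset(0,\infty)$ be non-empty.

{\rm(i)} If $D(S)<\infty$, then \eqref{main} holds in $\Sigma(\pi/D(S))$ for every law
on $S$.

{\rm(ii)} If $\pi/D(S)<\gamma\le\pi$, then there is a two-point law on $S$ for which
the zeros condense in $\Sigma(\gamma)$.
\end{theorem}

The angle is sharp for the class of all laws on $S$; an individual law may admit a
larger domain. Here are two consequences.

\begin{corollary}\label{CA}
For weights with values in $\{1,\dots,n\}$, $n\ge2$, relation \eqref{main} holds in
the sector $|\arg\chi|<\pi/(n-1)$. No wider sector serves for all such weights.
\end{corollary}

\begin{corollary}\label{CB}
For a finite non-empty set $S\subset(0,\infty)$, the following are equivalent:

{\rm(a)} for every law on $S$, all limit points of the zeros of $M_k(k\chi)$ as
$k\to\infty$ are real;

{\rm(b)} $S$ is proportional to a set of positive integers in which
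$\gcd(c,d)=|c-d|$ whenever $c\ne d$.

\noindent In this case, the normalized counting measures of the zeros converge weakly
to the probability measure $\mu$ on $(-\infty,0]$ determined by
$\int(\chi-s)^{-1}\mu(ds)=H(u(\chi))-1$.
\end{corollary}

For example, $\{2,3,4\}$ and $\{6,8,9,12\}$ satisfy (b), while $\{3,5\}$ does not.
Sets with property (b) appear in Heath-Brown's work on the divisor function
\cite{HB}. They exist in every finite cardinality: if $\{c_i\}$ is one and $L$ is the
least common multiple of its elements, then $\{L\}\cup\{L+c_i\}$ is another.
Corollary \ref{CB} concerns limit points. We do not assert that all zeros are real
for a given $k$.

By Theorem \ref{T1}, no sector serves for all laws on an interval $[a,b]$. The
obstruction lies at small $|\chi|$ only (see Section \ref{away}), and the next theorem
measures it. For $B>0$ and $0<t<1$, put
\[
\Omega(B,t)=\Big\{\chi\in\Sigma(\pi):\ |\chi|<t,\ \
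|\arg\chi|<\frac{B}{\sqrt{\ln(1/|\chi|)}}\Big\},
\]
and let
\begin{equation}\label{C}
C(a,b)=2\pi\sqrt{\frac ab}\ \min_{1<p/q\le b/a}\ \frac{p}{\sqrt{p/q}-1},
\end{equation}
where the minimum runs over positive integers $p,q$. For instance,
$C(a,b)=8\pi\sqrt{a/b}$ when $b\ge4a$.

\begin{theorem}\label{T2}
Let $0<a<b$.

{\rm(i)} If $0<B<C(a,b)$, then there is $t=t(a,b,B)\in(0,1)$ such that \eqref{main}
holds in $\Omega(B,t)$ for every law on $[a,b]$.

{\rm(ii)} If $B>C(a,b)$, then for every $t\in(0,1)$ there is a three-point law on
$[a,b]$ for which the zeros condense in $\Omega(B,t)$.
\end{theorem}

The examples in these theorems are discrete and depend on the domain. One can also
exclude all sectors with a single smooth law that is arbitrarily close to a constant.

\begin{theorem}\label{T3}
For any $0<a<b$ there is a probability density of class $C^\infty(\bR)$, vanishing
outside $[a,b]$, for which the zeros condense in every sector $\Sigma(\gamma)$.
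\end{theorem}

The proof of \eqref{main} in \cite{K} uses a local limit theorem, which requires
$\chi>0$. We work with Cauchy's integral over a circle, as in \cite{Hay}. The main
observation is that, once the saddle point and $\arg\chi$ are fixed, the dominance of
this point is a system of linear inequalities for $\nu$ under one linear constraint.
It is therefore enough to check it for measures with two atoms. Outside the stated
domains, the maximum on the circle can jump to a distant saddle point. Jumps of
maximum points of entire functions go back to Hardy \cite{Hardy}. The principle that
a change of the dominant term forces zeros is also well known, see \cite{So}.

Theorem \ref{T1} and its corollaries are proved in Section 2. Section 3 deals with
weights from an interval. Two auxiliary lemmas and a supplementary remark are
collected in Section 4.

\section{Proof of Theorem 1.1}

We write $z=\xi+iy=\rho e^{i\theta}$ with $|\theta|\le\pi$. The functions $H$, $F$ and
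$\sigma$ will also be used for non-zero finite positive measures $\nu$. The notions
of maximizer, dominant point and principal point introduced below do not depend on
the total mass.

\subsection{Dominant saddle points}

A {\it $(\rho,\beta)$-maximizer} is a point at which the harmonic function
$\re(e^{-i\beta}H)$ attains its maximum over $|z|\le\rho$. It lies on the circle
$|z|=\rho$. The tangential derivative vanishes there, and the radial derivative is
positive by Hopf's lemma. Together with the second order condition, this gives
\begin{equation}\label{hopf}
e^{-i\beta}F(z)>0,\qquad \re\sigma(z)\ge0 .
\end{equation}
We call $z$ {\it dominant} if $F(z)\ne0$, $\re\sigma(z)>0$, and $z$ is the only
$(|z|,\arg F(z))$-maximizer. Every $z>0$ is dominant, since all Taylor coefficients
of $H$ are positive.

\begin{lemma}\label{L1}
The set of dominant points is open. Relation \eqref{main}, with $\chi=1/F(u)$ and the
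principal square root, is true uniformly for $u$ in compact subsets of this set.
\end{lemma}

\begin{proof}
For $F(u)\ne0$ and $|\varphi|\le\pi$, consider the continuous function
\begin{equation}\label{R}
R(u,\varphi)=\frac1{\varphi^2}\left(\frac{H(ue^{i\varphi})-H(u)}{F(u)}-i\varphi\right),
\qquad R(u,0)=-\frac{\sigma(u)}2 .
\end{equation}
The point $u$ is dominant exactly when $\re R(u,\cdot)<0$ on $[-\pi,\pi]$, which is an
open condition. By \eqref{gf},
\[
M_k(k\chi)=\frac{k!\,e^{k\chi(H(u)-1)}}{2\pi u^k}
\int_{-\pi}^{\pi}e^{k\varphi^2R(u,\varphi)}\,d\varphi .
\]
On a compact set of dominant points, $\re R$ is bounded above by a negative constant.
The substitution $\varphi=s/\sqrt k$ and dominated convergence show that the integral
equals $\sqrt{2\pi/(k\sigma(u))}\,(1+o(1))$ uniformly. Stirling's formula completes
the proof.
\end{proof}

\subsection{The principal branch and reduction to two atoms}\label{princ}

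Fix $0<a<b$, let $\nu$ be carried by $[a,b]$, and put
\[
\beta_*=\pi\min\Big\{1,\frac a{b-a}\Big\},\qquad
\Pi=\Big\{z:\ |y|<\frac\pi{b-a}\Big\}\setminus(-\infty,0].
\]
For $z\in\Pi$, the numbers $e^{cz}$, $c\in[a,b]$, lie in an angle of opening less than
$\pi$. Hence
\begin{equation}\label{low}
|F(z)|\ge\rho\,H'(\xi)\cos\frac{(b-a)y}2>0,
\end{equation}
and $F$ has a continuous argument $\omega(z)$ on $\Pi$ that lies between $\theta+ay$
and $\theta+by$. In particular, $\omega(z)$ has the sign of $y$, and
\begin{equation}\label{om}
|\theta|+a|y|\le|\omega(z)|\le|\theta|+b|y| .
\end{equation}
We call $z\in\Pi$ {\it principal} if $|\omega(z)|<\beta_*$.

Let $z$ be principal with $\omega(z)=\beta>0$. As $c$ runs over $[a,b]$, the phase
$\psi(c)=\theta+cy-\beta$ runs over an interval that contains $0$ and is shorter than
$\pi$. The function $h(c)=ce^{c\xi}\sin\psi(c)$ has the sign of $\psi(c)$, and
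$\int h\,d\nu=\rho^{-1}\im(e^{-i\beta}F(z))=0$. With $I=\int\max(h,0)\,d\nu$, we can
therefore write
\begin{equation}\label{dec}
\nu=\int_{h(c)=0}\delta_c\,\nu({\rm d}c)
+\frac1I\iint_{h(c)<0<h(d)}\big(h(d)\delta_c-h(c)\delta_d\big)\,
\nu({\rm d}c)\,\nu({\rm d}d),
\end{equation}
where the second term is absent if $I=0$. We refer to the integrands as the
{\it components} of $\nu$. For each component, $e^{-i\beta}F(z)$ is real and
$\omega(z)-\beta\in[\psi(a),\psi(b)]\subset(-\pi,\pi)$. Thus $z$ is principal for each
component, with the same value $\omega(z)=\beta$.

\begin{lemma}\label{L2}
At every principal point, $\re\sigma>0$. The function $F$ maps the set of principal
points conformally onto $\Sigma(\beta_*)$. Hence $u(\chi)=F^{-1}(1/\chi)$ is analytic
in $\Sigma(\beta_*)$, and
\begin{equation}\label{strip}
|\im u(\chi)|\le|\arg\chi|/a .
\end{equation}
A circle centered at the origin contains at most one principal point with a given
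value of $\omega$.
\end{lemma}

\begin{proof}
The first assertion is clear for $z>0$. By symmetry, assume that
$\beta=\omega(z)>0$. The quantity
\begin{equation}\label{sec}
|F(z)|\re\sigma(z)=\rho\int ce^{c\xi}\re\big(e^{i\psi(c)}(1+cz)\big)\,\nu({\rm d}c)
\end{equation}
is linear in $\nu$, so it suffices to consider the components. Put $s=cy$.

For the component $\delta_c$ we have $\theta+s=\beta<\pi$, and \eqref{sec} has the
sign of $(1+c\xi)\sin\theta=\sin\theta+s\cos\theta$. This is positive for
$\theta\le\pi/2$. It is also positive for $\theta>\pi/2$, because then
$s<\pi-\theta<\tan(\pi-\theta)$.

For a component with atoms $c<d$, put $\alpha=-\psi(c)$, $\alpha'=\psi(d)$ and
$\lambda=\alpha+\alpha'=(d-c)y$. Then \eqref{sec} is a positive multiple of
\begin{multline*}
\re\big[e^{-i\alpha}(1+cz)\sin\alpha'+e^{i\alpha'}(1+dz)\sin\alpha\big]\\
=(1+c\xi)\sin\lambda+(d-c)\rho\sin\alpha\cos(\theta+\alpha').
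\end{multline*}
After multiplication by $\lambda^{-1}\sin\theta$, this becomes
\begin{equation}\label{trig}
(\sin\theta+s\cos\theta)\frac{\sin\lambda}\lambda+\sin\alpha\cos(\theta+\lambda-\alpha).
\end{equation}
Here $\theta+s+\alpha=\beta<\pi$ and $\alpha<\lambda\le(b/a-1)s<\pi s/\beta$. Under
these conditions \eqref{trig} is positive, by Lemma \ref{A1} below.

In particular, $F'\ne0$ on the open set of principal points. Suppose that $z$ is
principal and $F(z)$ lies in a fixed compact subset of $\Sigma(\beta_*)$. By
\eqref{om}, $|\theta|+a|y|\le\beta_1$ for some $\beta_1<\beta_*$. So $|\theta|$ stays
away from $\pi$, $|y|$ stays away from $\pi/(b-a)$, and $\xi$ is bounded below. Then
\eqref{low} bounds $\rho$ above, and $F(0)=0$ bounds it away from zero. Thus $F$ is a
proper local homeomorphism from the set of principal points to $\Sigma(\beta_*)$,
hence a covering. The point $1$ has exactly one preimage, since $\omega=0$ only on
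$(0,\infty)$, where $F$ increases from $0$ to $\infty$. So $F$ is a conformal
bijection, and \eqref{strip} follows from \eqref{om}. Finally, along a ray
$\arg\chi={\rm const}$ we have $d\ln|u|/d\ln|\chi|=-\re(1/\sigma(u))<0$, which gives
the last assertion.
\end{proof}

\begin{lemma}\label{L3}
Let $S\subset[a,b]$ be a Borel set, $\rho>0$ and $0<\beta<\beta_*$. Suppose that for
every measure concentrated at one or two points of $S$, all $(\rho,\beta)$-maximizers
are principal. Then, for every law on $S$, a principal point $z$ with $|z|=\rho$ and
$\omega(z)=\beta$ is dominant.
\end{lemma}

\begin{proof}
Consider a component in \eqref{dec}. Its maximizers are principal, and $\omega=\beta$
at each of them by \eqref{hopf}. By the last assertion of Lemma \ref{L2}, $z$ is its
only maximizer. Integration over the components shows that $z$ is the only maximizer
for $\nu$. Also, $\re\sigma(z)>0$ by Lemma \ref{L2}.
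\end{proof}

\subsection{Validity inside the sector}

We prove part (i) of Theorem \ref{T1}. Let $D=D(S)<\infty$. Then $S$ is countable, and
the ratio of any two of its elements is at most $1+D$. We take $a=\inf S>0$ and
$b=(1+D)a$, so that $\beta_*=\pi/D$. By Lemmas \ref{L1} and \ref{L2} and complex
conjugation, it is enough to verify the hypothesis of Lemma \ref{L3} for all $\rho>0$
and $0<\beta<\pi/D$. A related localization of maxima, for trigonometric trinomials,
can be found in \cite{N}.

Let the atoms be $c\le d$, with $d/c=p/q$ in lowest terms, so that $(p-q)\beta<\pi$.
Let $z=\xi+iy$ be a maximizer of
\[
\re(e^{-i\beta}H(z))=w_1e^{c\xi}\cos(cy-\beta)+w_2e^{d\xi}\cos(dy-\beta),
\qquad w_1,w_2>0 .
\]
Denote by $\alpha_1$ and $\alpha_2$ the distances from $cy-\beta$ and $dy-\beta$ to
$2\pi\bZ$. The identity $q(dy-\beta)-p(cy-\beta)=(p-q)\beta$ implies that
\[
p\alpha_1+q\alpha_2\ge(p-q)\beta .
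\]
Therefore the number $\tilde y=\max\{\beta/d,\,(\beta-\alpha_1)/c\}$ satisfies
\[
0\le\beta-c\tilde y\le\alpha_1,\qquad 0\le d\tilde y-\beta\le\alpha_2 .
\]
Neither cosine decreases when $y$ is replaced by $\tilde y$. By the strong maximum
principle, $\xi+i\tilde y$ cannot lie in the open disc $|z|<\rho$. Hence
\[
|y|\le\tilde y\le\beta/c .
\]

Let us show that $y\ge0$. If $-\beta/c\le y<-\beta/d$, then
\[
\alpha_1=\min\{\beta+c|y|,\ 2\pi-\beta-c|y|\}>\beta-c|y|,
\]
which gives $\tilde y<|y|$, a contradiction. If $-\beta/d\le y<0$, then both cosines
strictly increase when $z$ is replaced by $\bar z$, which is again impossible.

Thus $0\le y\le\beta/c<\pi/(b-a)$. The point $z$ is not a negative number, by
\eqref{hopf} and because $F<0$ on the negative half-axis. So $z\in\Pi$, and
\[
0\le\omega(z)\le\theta+dy<\pi+\beta+(d/c-1)\beta<2\pi+\beta .
\]
By \eqref{hopf}, $\omega(z)\equiv\beta$ modulo $2\pi$. Hence $\omega(z)=\beta$ and $z$
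is principal. Part (i) is proved. \hfill$\Box$

\subsection{Condensation of zeros beyond the sector}

We call a point {\it accessible} if it is a limit of dominant points. By Lemma
\ref{A2} below, for every $(\rho,\beta)$ at least one $(\rho,\beta)$-maximizer is
accessible.

\begin{lemma}\label{L4}
Let $\Omega\subset\bC\setminus\{0\}$ be a simply connected domain that meets the
positive half-axis, and suppose that the zeros do not condense in $\Omega$. Then there
is an analytic function $v$ on $\Omega$ such that $F(v(\chi))=1/\chi$, and
$v(1/F(z))=z$ for every accessible $z$ with $1/F(z)\in\Omega$. In particular, $v=u$ on
$\Omega\cap(0,\infty)$.
\end{lemma}

\begin{proof}
By a diagonal argument, there is a subsequence along which $n_k(K)=o(k)$ for every
compact $K\subset\Omega$. The functions $U_k(\chi)=k^{-1}\ln|M_k(k\chi)/k!|$ are
subharmonic in $\bC$. Cauchy's inequality gives $U_k(\chi)\le|\chi|(H(1)-1)$, and
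$U_k(1)$ has a finite limit by Lemma \ref{L1}. A sequence of subharmonic functions on
a domain that is locally uniformly bounded above either tends to $-\infty$ locally
uniformly or has a subsequence convergent in $L^1_{\rm loc}$
\cite[Theorem 4.1.9]{Ho}. So we may assume that $U_k\to U$ in $L^1_{\rm loc}$. Since
$\Delta U_k=2\pi n_k/k$, the limit is harmonic in $\Omega$ by Weyl's lemma. Write
$U=\re\Psi$ with $\Psi$ analytic in $\Omega$.

Let $z_0$ be dominant, with $\chi_0=1/F(z_0)\in\Omega$. As $F'(z_0)\ne0$, the equation
$F(z)=1/\chi$ has a local analytic solution $z(\chi)$ with $z(\chi_0)=z_0$. By Lemma
\ref{L1}, near $\chi_0$ we have
\[
\Psi(\chi)=\chi\big(H(z(\chi))-1\big)-\ln z(\chi)-i\tau,\qquad
\Psi'(\chi)=H(z(\chi))-1,
\]
with a real constant $\tau$. Hence the function $v=\exp(\chi\Psi'-\Psi)$ equals
$e^{i\tau}z(\chi)$ near $\chi_0$.

Normalize $\Psi$ so that $\tau=0$ for one positive point $z_0$. By analytic
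continuation, $F(v)=1/\chi$ and $H(v)=1+\Psi'$ throughout $\Omega$. For any other
dominant $z_0$ we then get $H(e^{i\tau}z)=H(z)$ on an open set, and so identically.
Since $H'(0)\ne0$, this forces $e^{i\tau}=1$. Thus $v(1/F(z_0))=z_0$ for dominant
points, and by continuity for accessible ones.
\end{proof}

We now prove part (ii) of Theorem \ref{T1}. Choose $0<\beta<\gamma$ and $a<b$ in $S$
such that either $b/a$ is irrational, or $b/a=p/q$ in lowest terms and
$(p-q)\beta>\pi$. For $j\in\bZ$ put $y_j=(\beta+2\pi j)/b$, so that
\[
ay_j-\beta=-(1-a/b)\beta+2\pi ja/b .
\]
In the irrational case, the numbers $2\pi ja/b$ are dense modulo $2\pi$. In the
rational case, one of them equals $2\pi/p$ modulo $2\pi$, while
$\pi/p<(1-a/b)\beta<\pi$. In both cases we can fix $j$ such that
\begin{equation}\label{better}
\cos(ay_j-\beta)>\cos(ay_0-\beta).
\end{equation}

Consider the two-point law with
\[
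H(z)=\kappa\big(e^{b(z-\rho)}+\delta e^{a(z-\rho)}\big),
\]
where $\kappa$ is determined by $H(0)=1$. We first fix a small $\delta>0$ and then take
$\rho$ large. With $r=\rho-\xi$, we have
\[
\kappa^{-1}\re(e^{-i\beta}H(z))=f(r,y)
=e^{-br}\cos(by-\beta)+\delta e^{-ar}\cos(ay-\beta).
\]
For $r\ge1/b$ we have $f\le e^{-1}+\delta$. On the rectangle $0\le r\le1/b$,
$|by-\beta|\le1$, the function $f$ decreases in $r$ when $\delta$ is small, and its
maximum is $1+\delta\cos(ay_0-\beta)+O(\delta^2)$. By \eqref{better}, we can fix
$\delta<e^{-9}/5$ so that both bounds are strictly less than $f(0,y_j)$. At the point
of the circle $|z|=\rho$ with $y=y_j$ and $\xi>0$, we have $r\to0$ as $\rho\to\infty$.
Hence, for large $\rho$, every $(\rho,\beta)$-maximizer $z_0$ satisfies
\begin{equation}\label{far}
\re z_0>\rho-1/b,\qquad |b\im z_0-\beta|>1 .
\end{equation}
We take an accessible one.

In the half-plane $\re z>\rho-9/b$, the function $w(z)=\delta(a/b)e^{-(b-a)(z-\rho)}$
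satisfies $|w|<1/5$. Therefore
\[
\Lambda(z)=\ln(\kappa b)+\ln z+b(z-\rho)+\ln(1+w(z))
\]
is a branch of $\ln F$ there, real on the real axis. For large $\rho$ we have
$|\Lambda'|\ge b/2$. Since $\arg z_0\to0$ by \eqref{far}, we also have
\begin{equation}\label{near}
|\im\Lambda(z_0)-b\im z_0|<1 .
\end{equation}

Suppose that the zeros do not condense in $\Sigma(\gamma)$, and let $v$ be given by
Lemma \ref{L4}. The point $\chi_0=1/F(z_0)$ has argument $-\beta$. So the path
$z(s)=v(\chi_0e^{is})$, $0\le s\le\beta$, starts at $z_0$ and ends on the positive
half-axis. As long as it stays in the half-plane,
$\Lambda(z(s))=\Lambda(z_0)-is$ and $|z'(s)|\le2/b$. Since $2\beta/b<8/b$, it never
leaves the half-plane. Taking $s=\beta$, we get $\im\Lambda(z_0)=\beta$. This
contradicts \eqref{far} and \eqref{near}. Theorem \ref{T1} is proved. \hfill$\Box$

\subsection{Proof of Corollaries A and B}

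Corollary \ref{CA} follows from the equality $D(\{1,\dots,n\})=n-1$.

Condition (b) of Corollary \ref{CB} means that $D(S)=1$. In this case \eqref{main}
holds in $\Sigma(\pi)$, so all limit points of the zeros lie in $(-\infty,0]$. If
$D(S)>1$, then by Theorem \ref{T1}(ii) there is a law on $S$ with a limit point of
zeros in $\Sigma(\pi)$. This point is not positive, by Lemma \ref{L1}, and hence it is
not real.

Let $D(S)=1$. Logarithmic differentiation of \eqref{main} gives
\[
\frac1k\int\frac{n_k(ds)}{\chi-s}\to H(u(\chi))-1,\qquad\chi\in\Sigma(\pi).
\]
The zeros eventually stay away from $\chi$, and the integrand vanishes at infinity.
So every vague limit $\mu$ of $n_k/k$ has this Stieltjes transform, which determines
it. Its mass is
\[
\lim_{\chi\to+\infty}\chi\big(H(u(\chi))-1\big)=\lim_{u\to0}\frac{H(u)-1}{uH'(u)}=1,
\]
and therefore the convergence is weak. \hfill$\Box$

\section{Weights from an interval}

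In this section $[a,b]$ is fixed, $\beta_*$ is as in Section \ref{princ}, and
$C=C(a,b)$. Both constructions below use the following criterion.

\begin{lemma}\label{L5}
Let $\Omega\subset\Sigma(\beta_*)$ be a simply connected domain that meets the
positive half-axis, and let $0<\beta<\beta_*$. If for some $\rho$ every
$(\rho,\beta)$-maximizer $z$ satisfies $|\im z|>\beta/a$ and $1/F(z)\in\Omega$, then the
zeros condense in $\Omega$.
\end{lemma}

\begin{proof}
Otherwise the function $v$ of Lemma \ref{L4} coincides in $\Omega$ with the branch $u$
of Lemma \ref{L2}. An accessible maximizer then violates \eqref{strip}.
\end{proof}

\subsection{A region common to all laws}

We prove Theorem \ref{T2}(i). Up to a positive factor, a measure concentrated at
points $c_1\le c_2$ has $H(z)=\sum_{j=1}^2A_je^{c_j(z-\rho)}$, where $A_j\ge0$ and
$A_1+A_2=1$. Its $(\rho,\beta)$-maximizers are the points of the circle $|z|=\rho$
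that minimize
\begin{equation}\label{loss}
\ell(z)=\sum_{j=1}^2A_j\big(1-e^{-c_jr}\cos(c_jy-\beta)\big),
\qquad r=\rho-\xi\ge\frac{y^2}{2\rho}.
\end{equation}
Put
\[
P=A_1c_1+A_2c_2,\qquad Q=\frac{A_1A_2(c_2-c_1)^2}{A_1c_1^2+A_2c_2^2}.
\]
Then
\begin{equation}\label{Q}
\min_{y\in\bR}\sum_jA_j(c_jy-\beta)^2=\beta^2Q,
\end{equation}
and the minimum is attained at a point of $[0,\beta/a]$. The Cauchy--Schwarz
inequality gives
$P\cdot(A_2c_2^2+A_1c_1^2)\ge A_1A_2c_1c_2(\sqrt{c_1}+\sqrt{c_2})^2$. For $Q>0$, this
means that
\begin{equation}\label{CS}
\frac PQ\ge\frac{c_2}{(\sqrt{c_2/c_1}-1)^2},\qquad
\text{with equality if }\ \frac{A_1}{A_2}=\Big(\frac{c_2}{c_1}\Big)^{3/2}.
\end{equation}

Let $B<C$. We claim that there is $\rho_0$ with the following property. If
$\rho\ge\rho_0$ and $0<\beta\le B/\sqrt{a\rho}$, then for all $A_j$ and all
$c_j\in[a,b]$, every maximizer satisfies
\begin{equation}\label{claim}
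\xi>0,\qquad |y|<\pi/(2b).
\end{equation}

Suppose that this fails along a sequence $\rho\to\infty$. Evaluate $\ell$ at the point
of the right half-circle whose ordinate is the minimum point in \eqref{Q}. There
$r=O(\rho^{-2})$, and the inequality $1-e^{-s}\cos\varphi\le s+\varphi^2/2$, $s\ge0$,
gives
\[
2\rho\min\ell\le B^2Q/a+o(1).
\]
On the other hand, $\ell\ge\sum_jA_j(1-e^{-c_jr})$. So at a maximizer $r=O(1/\rho)$,
$\xi>0$, $y=O(1)$ and $2\rho\ell\ge Py^2-o(1)$. Pass to a subsequence along which
$y$, $A_j$ and $c_j$ converge, and keep the same letters for the limits. Then
\[
|y|\ge\pi/(2b),\qquad Py^2\le B^2Q/a .
\]
Thus $Q>0$, that is, $A_1,A_2>0$ and $c_1<c_2$. Since $\ell\to0$ and $\beta\to0$, we
have $c_1|y|=2\pi q$ and $c_2|y|=2\pi p$ with positive integers such that
$1<p/q\le b/a$. By \eqref{CS} and \eqref{C},
\[
\frac{B^2}a\ge\frac{Py^2}Q\ge\frac{4\pi^2p^2}{c_2(\sqrt{p/q}-1)^2}\ge\frac{C^2}a .
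\]
This contradiction proves the claim.

Increase $\rho_0$ so that $B/\sqrt{a\rho_0}<\beta_*$. By \eqref{om}, a maximizer that
satisfies \eqref{claim} has $|\omega|<\pi$. Hence $\omega=\beta$ by \eqref{hopf}, and
the hypothesis of Lemma \ref{L3} holds with $S=[a,b]$.

Now let $\nu$ be any law on $[a,b]$. Take $t$ so small that
$\Omega(B,t)\subset\Sigma(\beta_*/2)$. For $\chi\in\Omega(B,t)$, write
$u(\chi)=\xi+iy$ and $\rho=|u(\chi)|$. Since $1/|\chi|=|F(u)|\le b\rho e^{b\rho}$, we
can make $\rho$ as large as we wish by decreasing $t$, uniformly in $\nu$ and $\chi$.
By \eqref{om}, $\xi>0$ and $|y|\le\beta_*/(2a)$. So $\xi\ge\rho-\pi/(2a)$, and
\eqref{low} gives, for large $\rho$,
\[
1/|\chi|\ge a\rho\,e^{a\rho-\pi/2}\cos(\pi/4)\ge e^{a\rho}.
\]
Therefore $|\arg\chi|\le B/\sqrt{a\rho}$. By Lemma \ref{L3} and symmetry, $u(\chi)$ is
dominant, and Lemma \ref{L1} applies. \hfill$\Box$

\subsection{Optimality of the constant}

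We prove Theorem \ref{T2}(ii). We may decrease $t$, so assume that
$\Omega(B,t)\subset\Sigma(\beta_*)$. Let $(p,q)$ attain the minimum in \eqref{C}, and
fix $B_1\in(C,B)$. For large $\rho$, put
\[
\beta=\frac{B_1}{\sqrt{a\rho}},\qquad c_1=b\,\frac{2\pi q+\beta}{2\pi p+\beta},\qquad
c_2=b,\qquad \frac{A_1}{A_2}=\Big(\frac pq\Big)^{3/2},\quad A_1+A_2=1 .
\]
Then $a<c_1<b$. Consider the three-point law with
\[
H(z)=\kappa\big(A_1e^{c_1(z-\rho)}+A_2e^{c_2(z-\rho)}+\rho^{-2}e^{a(z-\rho)}\big),
\qquad H(0)=1 .
\]
The atom at $a$ controls the normalization:
$e^{a\rho}/2\le\kappa\le\rho^2e^{a\rho}$. On the circle $|z|=\rho$ it is negligible,
because
\[
\kappa^{-1}\re(e^{-i\beta}H)=1-\ell+O(\rho^{-2}),
\]
with $\ell$ given by \eqref{loss}. Let $P$ and $Q>0$ now denote the limits of these
quantities as $\rho\to\infty$.

At the point of the right half-circle with $y=(2\pi p+\beta)/b$, both cosines in
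\eqref{loss} are equal to $1$. By the equality case of \eqref{CS}, at this point
\[
2\rho\ell\to P\,(2\pi p/b)^2=C^2Q/a .
\]
On the part of the circle where $|y|\le\beta/a$, the angles $c_jy-\beta$ are
$O(\beta)$. There \eqref{Q} gives
\[
2\rho\ell\ge2\rho\sum_jA_j\big(1-\cos(c_jy-\beta)\big)\ge B_1^2Q/a-o(1).
\]
Since $B_1>C$, every maximizer $z$ satisfies $|y|>\beta/a$ when $\rho$ is large.

Furthermore, $\ell(z)\to0$ uniformly over the maximizers, and so
$e^{c_j(z-\rho)}\to1$. Hence $|F(z)|=\kappa\rho(P+o(1))$ and
$\ln|F(z)|=a\rho(1+o(1))$. Thus $\beta\sqrt{\ln|F(z)|}\to B_1<B$, and
$1/F(z)\in\Omega(B,t)$ for large $\rho$. Fixing such a $\rho$ and applying Lemma
\ref{L5}, we complete the proof of Theorem \ref{T2}. \hfill$\Box$

\subsection{A smooth law that admits no sector}

We prove Theorem \ref{T3}. The probability densities of class $C^\infty(\bR)$ that
vanish outside $[a,b]$ form a complete metric space under uniform convergence of each
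derivative. Fix $0<\beta<\beta_*$. Let ${\cal O}_\beta$ be the set of densities for
which, for some $\rho$,
\[
\max_{|z|=\rho}\re(e^{-i\beta}H(z))>
\max_{|z|=\rho,\ |y|\le\beta/a}\re(e^{-i\beta}H(z)).
\]
This set is open. By Lemma \ref{L5}, for each of its elements the zeros condense in
$\Sigma(\gamma)$ whenever $\gamma>\beta$. If every ${\cal O}_\beta$ is dense, then
Baire's theorem, applied along a sequence $\beta\to0$, provides the required density.

Densities that vanish on $[b',b]$ for some $b'<b$ are dense, as one sees by
contracting the variable towards $a$. Let $f$ be one of them. Choose a large integer
$q$ and numbers $b'<b''<c_1<c_2<b$ such that
\[
\frac{c_1}{c_2}=\frac{2\pi q+\beta}{2\pi(q+1)+\beta}.
\]
Let $g$ be a smooth probability density supported in $[-1,1]$. For large $\rho$, let
$f_\rho$ be the probability density proportional to
\[
f(s)+\sum_{j=1}^2e^{-(c_j-b'')\rho}\rho^2g\big(\rho^2(s-c_j)\big).
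\]
Then $f_\rho\to f$ with all derivatives as $\rho\to\infty$. Up to a positive factor,
the function $H$ of $f_\rho$ equals
\[
e^{c_1(z-\rho)}+e^{c_2(z-\rho)}+O(1/\rho)\qquad\text{on }|z|=\rho .
\]
Multiply this by $e^{-i\beta}$ and take the real part. At the point of the right
half-circle with $c_1y=2\pi q+\beta$, the result tends to $2$. For $|y|\le\beta/a$, it
is at most $\sum_j\max\{\cos(c_jy-\beta),0\}+O(1/\rho)$. The maximum of the last sum
over $|y|\le\beta/a$ is less than $2$. Indeed, if both cosines were equal to $1$, then
the bound $(c_2-c_1)|y|<\pi$ would force $y=0$ and $\cos\beta=1$. Thus
$f_\rho\in{\cal O}_\beta$ for large $\rho$, and Theorem \ref{T3} is proved.
\hfill$\Box$

\section{Auxiliary statements and supplementary results}

\subsection{A trigonometric inequality}

\begin{lemma}\label{A1}
Let $\theta,s,\alpha>0$, $\beta=\theta+s+\alpha<\pi$ and
$\alpha<\lambda<\pi s/\beta$. Then the expression \eqref{trig} is positive.
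\end{lemma}

\begin{proof}
Put $N=\sin\theta+s\cos\theta$, $\vep=\pi-\lambda$ and $\tau=\vep-\theta$. The
assumptions give $\vep>\pi(\theta+\alpha)/\beta>\theta+\alpha$, and hence
\begin{equation}\label{aux}
\tau>\alpha,\qquad \frac s\lambda>\frac\beta\pi>\frac\alpha\vep .
\end{equation}
Note also that $0<\tau+\alpha<\pi$. We have to show that
\begin{equation}\label{goal}
N\,\frac{\sin\lambda}\lambda>\sin\alpha\cos(\tau+\alpha).
\end{equation}

Suppose first that $\theta\ge\pi/2$, and put $\eta=\pi-\theta\le\pi/2$. Both $s$ and
$\lambda$ are less than $\eta-\alpha$. Therefore
\[
N\ge\sin\eta-(\eta-\alpha)\cos\eta
=\sin\alpha+\int_\alpha^\eta(v-\alpha)\sin v\,dv
\ge\Big(1+\frac{\lambda^2}2\Big)\sin\alpha .
\]
Since $\lambda^{-1}\sin\lambda\ge1-\lambda^2/6$ and
$(1+\lambda^2/2)(1-\lambda^2/6)>1$ for $0<\lambda<2$, we obtain \eqref{goal}.

Suppose now that $\theta<\pi/2$. The left-hand side of \eqref{goal} is positive, so we
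may assume that $\tau+\alpha<\pi/2$. Then $\alpha<\pi/4$. Using \eqref{aux},
$\lambda<\pi$ and $\vep^{-1}\sin\vep\ge\cos\vep$, we get
\[
N\,\frac{\sin\lambda}\lambda
>\frac1\pi\sin\vep\sin\theta+\alpha\,\frac{\sin\vep}\vep\cos\theta
\ge\min\Big\{\alpha,\frac1\pi\Big\}\cos\tau .
\]
Since $\tan\tau>\tan\alpha$, we also have
\[
\sin\alpha\cos(\tau+\alpha)=\sin\alpha\,(\cos\alpha-\tan\tau\sin\alpha)\cos\tau
\le\tan\alpha\cos2\alpha\,\cos\tau .
\]
Clearly $\tan\alpha\cos2\alpha\le\sin\alpha\le\alpha$. In terms of $T=\tan\alpha$, the
same quantity equals $T(1-T^2)/(1+T^2)$. Its maximum over $0<T<1$ is attained at
$T^2=\sqrt5-2$ and is less than $0.31<1/\pi$. This proves \eqref{goal}.
\end{proof}

\subsection{Existence of accessible maximizers}

\begin{lemma}\label{A2}
For every $\rho>0$ and $\beta\in\bR$, some $(\rho,\beta)$-maximizer is a limit of
dominant points.
\end{lemma}

\begin{proof}
A limit of maximizers is a maximizer for the limiting parameters. By compactness, it
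is enough to show that the pairs $(\rho,\beta)$ with a dominant maximizer are dense.

By \eqref{hopf}, the map $\Phi(z)=(|z|,\arg F(z))$, defined where $F\ne0$, sends each
$(\rho,\beta)$-maximizer to $(\rho,\beta)$; here $\beta$ is taken modulo $2\pi$. In
polar coordinates, the Jacobian of $\Phi$ is $\re\sigma(z)$. By Sard's theorem the
regular values are dense; fix one. Its maximizers have $\re\sigma>0$, so they are
isolated and finite in number. On any sufficiently small neighborhood $W$ of this
value, they extend to smooth local inverses $z_1,\dots,z_n$ of $\Phi$ with disjoint
images and with $\re\sigma(z_j)>0$. By compactness, we may assume that for
$(\rho,\beta)\in W$ every maximizer is one of the $z_j(\rho,\beta)$.

Suppose that no pair in $W$ has a unique maximizer, and put
$g_j=\re(e^{-i\beta}H(z_j))$. The finitely many relatively closed sets
$\{g_j=g_l\}$, $j\ne l$, cover $W$. So one of them contains a disc. Since the
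tangential derivative vanishes at $z_j$,
\[
\partial_\beta g_j=\im(e^{-i\beta}H(z_j)),\qquad
\rho\,\partial_\rho g_j=e^{-i\beta}F(z_j).
\]
Hence $H(z_j)=H(z_l)$ and $F(z_j)=F(z_l)\ne0$ on the disc. The identity
$dH=F\,dz/z$ shows that $z_l/z_j$ is a constant $\zeta$ there. Then $H(\zeta z)=H(z)$
on an open set, and so identically. As $H'(0)\ne0$, we get $\zeta=1$, which
contradicts $z_j\ne z_l$. Thus some pair in $W$ has a unique maximizer, and this
maximizer is dominant.
\end{proof}

\subsection{Intensities bounded away from zero}\label{away}

We finish by justifying the remark made before Theorem \ref{T2}. For every $t>0$ there
is $\gamma=\gamma(a,b,t)>0$ such that \eqref{main} holds in
$\{\chi\in\Sigma(\gamma):|\chi|>t\}$ for every law on $[a,b]$.

Indeed, let $\gamma\le\beta_*/2$. By \eqref{low} and \eqref{om}, on this set
$|u(\chi)|$ is bounded by some $\rho_1=\rho_1(a,b,t)$, and $|\arg u(\chi)|<\gamma$. The
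function \eqref{R} extends to $u=0$ with the value
$(e^{i\varphi}-1-i\varphi)/\varphi^2$. It is jointly continuous in $(\nu,u,\varphi)$
wherever $H'(u)\ne0$, and the laws on $[a,b]$ form a weakly compact set. The real part
of $R$ is negative for $u\in[0,\rho_1]$. Hence it is negative in a complex
neighborhood of this segment that does not depend on $\nu$. For small $\gamma$ all the
points $u(\chi)$ are therefore dominant, and Lemma \ref{L1} applies.

\end{document}
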